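# The Asynchronous Distributed Sub-gradient Method with Local Counters Converges under Every Connected Stationary Ergodic Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a Delay Tolerant Network (DTN) can minimize a sum of local convex functions by averaging their estimates, and taking a sub-gradient step, whenever they meet. Masiero and Neglia proposed that each node use the inverse of its own number of updates as its step-size. They also conjectured that convergence holds whenever all nodes have the same expected step-size. We settle both questions, for finite-dimensional problems with bounded sub-gradients and at least one minimizer, and for doubly stochastic weights with positive diagonal. First, under every connected stationary ergodic meeting process, their rule makes all estimates converge almost surely to one and the same minimizer. We need no mixing condition, no additional moment of the inter-meeting times and no uniqueness of the minimizer. Second, the general conjecture is false. For every vanishing, non-summable deterministic schedule, rescaled by the exact update rates, there is a countable-state Markov mobility under which the estimates do not converge to a common point. The main tool is a new inequality for convex dynamics perturbed by a martingale that runs backwards in time.

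**Key-words:** delay tolerant networks, distributed optimization, asynchronous updates, ergodic averages, sub-gradient method

## 1 Introduction

Many performance metrics of a DTN are sums of functions that are each known to a single node. The distributed sub-gradient method [2, 3] minimizes such a sum by combining local descent steps with averaging. In its original form all nodes step together, which a disconnected network can hardly arrange.

Masiero and Neglia [1] observed that when nodes step only at their own meetings, the more active ones can bias the result. They proposed the step-size $1/n_i$, where $n_i$ is the number of updates performed by node $i$, and supported it by simulations. Their Conjecture 1 states, more generally, that the synchronous convergence results remain valid when expected step-sizes are equal across nodes.

For independent, identically distributed meetings, the rule $1/n_i$ is known to converge [4, 5]. Real mobility has memory and heavy-tailed inter-meeting times [6]. In a general ergodic model, update frequencies may approach their limits arbitrarily slowly [12]. Errors that decay so slowly can accumulate, and can keep the estimates drifting along the set of minimizers forever.

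Our first contribution (Theorem 1) is that this does not happen with local counters. Consider a finite-dimensional convex problem with bounded sub-gradients and a minimizer, and doubly stochastic weights with positive diagonal. Then stationarity, ergodicity and connectivity suffice for all estimates to converge to a single minimizer. We also recover the summability of the optimality gaps, inequality (10) of [1], which that report could not extend to asynchronous operation.

Our second contribution (Theorem 2) is that no vanishing, non-summable deterministic schedule has this property, even when the nodes share a clock and rescale their steps by their exact update rates. This disproves Conjecture 1 within the Markov mobility model of [1]. Counting one's own updates is therefore more robust than knowing the true rates.

The proof of Theorem 1 uses the fact that update frequencies are close to a martingale when time is read *backwards*. The estimates depend on the past, so they anticipate this martingale and the usual supermartingale argument is unavailable. We replace it by an inequality that holds for all trajectories simultaneously (Proposition 2).

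Sec. 2 reviews the method and earlier results, and Sec. 3 states our theorems. Sec. 4 proves agreement among the nodes, and Sec. 5 proves convergence. Sec. 6 constructs the counterexample, and Sec. 7 concludes. Two proofs are deferred to the appendices.

## 2 Overview of the Method and of Known Results

**Problem 1.** Given convex functions $f_1,\dots,f_M:\mathbb R^N\to\mathbb R$ and a closed convex set $\mathcal X$, minimize $f=\sum_i f_i$ over $\mathcal X$. Node $i$ knows only $f_i$ and $\mathcal X$.

**Assumption 1 (Objective).** The set $\mathcal X^*$ of minimizers is nonempty. All sub-gradients of the $f_i$ at points of $\mathcal X$ have norm at most $L$.

We write $f^*$ for the optimal value and $|\cdot|$ for the Euclidean norm. Let $x_i(k)$ be the estimate of node $i$ after the $k$-th update instant of the network, with $x_i(0)\in\mathcal X$. The method is

$$x_i(k)=\Pi\Big[\sum_j a_{ij}(k)\,x_j(k-1)-\gamma_i(k)\,d_i(k)\Big],\qquad d_i(k)\in\partial f_i(x_i(k-1)),\tag{1}$$

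where $\Pi$ is the projection onto $\mathcal X$. We write $A(k)=[a_{ij}(k)]$ and $y(k)=\frac1M\sum_i x_i(k)$.

With a common step-size $\gamma(k)$, the classical analysis bounds $\sum_k\gamma(k)(f(y(k))-f^*)$ and deduces that $y(k)$ converges. With different step-sizes it bounds only

$$\sum_k\sum_i\gamma_i(k)\big(f_i(y(k))-f_i(x^*)\big),\qquad x^*\in\mathcal X^*,$$

whose terms have no fixed sign. The analysis in [1] stops at this point.

The closest results are those of Ram, Nedić and Veeravalli [4] and of Lee and Nedić [5]. They treat local counters under i.i.d. gossip, where frequencies converge at a polynomial rate. Aghajan and Touri [7] allow dependent weights but use a common step-size. Zhang and You [8] correct the asynchronous bias when the gaps between updates are bounded. Duchi et al. [11] bound objective values for ergodic data in terms of mixing times.

Borkar's analysis of local clocks [9] gives convergence to invariant *sets* of a limiting dynamics. Yu, Wan and Sutton [10] obtain convergence to a point in a reinforcement learning setting, under additional quantitative conditions on the asynchrony. We know of no earlier result that gives convergence of (1) to a point, with local counters, from ergodicity alone.

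## 3 Optimization in DTNs with Ergodic Mobility

Let $\chi_i(k)=1$ if node $i$ takes a sub-gradient step at instant $k$, and $\chi_i(k)=0$ otherwise. Put $n_i(k)=\sum_{s=1}^k\chi_i(s)$.

**Assumption 2 (Mobility).** The sequence $(A(k),\chi(k))$ is stationary and ergodic. Each $A(k)$ is doubly stochastic with positive diagonal. The matrix $\mathbb E[A(1)]$ is irreducible, and $\lambda_i=\mathbb E[\chi_i(1)]>0$ for every $i$.

This includes the mobility model of [1], in which an irreducible aperiodic stationary Markov chain with countably many states drives the meetings. We compare two step-size rules.

**Rule 1 (Local counters).** Set $\gamma_i(k)=1/n_i(k)$ if $\chi_i(k)=1$, and $\gamma_i(k)=0$ otherwise. A node needs no knowledge of $k$, of $M$ or of the rates.

**Rule 2 (Common clock and exact rates).** Set $\gamma_i(k)=\gamma(k)\chi_i(k)/\lambda_i$ for a deterministic sequence $\gamma(k)$. Then $\mathbb E[\gamma_i(k)]=\gamma(k)$ for all $i$, as Conjecture 1 of [1] requires.

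**Theorem 1.** *Let Assumptions 1 and 2 hold and let the nodes use Rule 1. Almost surely, for every choice of initial estimates and of sub-gradients, there is $x^\infty\in\mathcal X^*$ such that, for all $i$,*

$$\lim_{k\to\infty}x_i(k)=x^\infty\qquad\text{and}\qquad\sum_{k\ge1}\frac{f(x_i(k))-f^*}{k}<\infty .$$

**Theorem 2.** *Let $\gamma(k)>0$, $\gamma(k)\to0$ and $\sum_k\gamma(k)=\infty$. There is a three-node mobility satisfying Assumption 2, driven by an irreducible aperiodic stationary Markov chain with countably many states, for which the following holds almost surely under Rule 2. Take $\mathcal X=[-1,1]$, $f_1(x)=x$ and $f_2(x)=-x$.*

*(i) If $f_3=0$, the estimates do not converge to a common point.*

*(ii) If $f_3(x)=x^2$, then either the estimates do not all converge to the unique minimizer $0$, or $\sum_k\gamma(k)\big(f(x_3(k-1))-f^*\big)=\infty$.*

In the proof of Theorem 1 we put $\lambda=\min_i\lambda_i$. The letter $C$ denotes deterministic constants that depend only on $M$, $L$ and $\lambda$. The letter $Z$ denotes almost surely finite quantities that may depend on the sample and on the initial estimates, but not on the time horizon. Both may change from line to line.

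## 4 Agreement under General Mobility Models

Let $J=\frac1M\mathbf 1\mathbf 1^T$. Products of ergodic weight matrices converge to $J$ [19]. Proposition 3 of [1] asserts an exponential bound that is uniform in the starting time. We do not use it, because uniformity fails when a node stays isolated for arbitrarily long periods. Instead we cut time into *cells* whose relative lengths are square-summable.

**Lemma 1 (Cells).** *Under Assumption 2 there are $\beta<1$ and, almost surely, integers $1\le t_1<t_2<\cdots$ with the following properties.*

*(a) $\|A(t_{r+1})\cdots A(t_r+1)-J\|_2\le\beta$.*

*(b) Every node updates at least $\lambda(t_{r+1}-t_r)/2$ times in the cell $(t_r,t_{r+1}]$.*

*(c) The numbers $\alpha_r=(t_{r+1}-t_r)/t_r$ satisfy $\sum_r\alpha_r^2<\infty$.*

*Proof.* Every edge of the graph of $\mathbb E[A(1)]$ appears infinitely often, and the diagonals are positive. Hence $A(m)\cdots A(1)$ has positive entries for all large $m$. A positive doubly stochastic matrix has the form $\theta J+(1-\theta)A'$, with $\theta>0$ and $A'$ doubly stochastic, so its distance from $J$ is less than $1$.

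Call $t$ *good* if $\|A(t+m)\cdots A(t+1)-J\|_2\le\beta$ and if, for all $\ell\ge m$, every node updates at least $\lambda\ell/2$ times in $(t,t+\ell]$. By the above and Birkhoff's theorem, we can fix $m$ and $\beta<1$ so that good times have positive probability.

For good $t$, let $T(t)$ be the least $\ell\ge m$ such that $t+\ell$ is good. Put $T(t)=0$ otherwise. The sequence $T(t)$ is stationary, and at a good time it is at most the $m$-th return time to the good set. Kac's lemma [13] states that the integral of the $m$-th return time over that set equals $m$. Thus $\mathbb E\,T(1)\le m$, and

$$\sum_t\mathbb P(T(t)>t)\le m,\qquad \mathbb E\sum_t\frac{T(t)^2}{t^2}\mathbf 1\{T(t)\le t\}\le 2m .$$

It follows that $\sum_t(T(t)/t)^2<\infty$ almost surely. Take any good $t_1$ and set $t_{r+1}=t_r+T(t_r)$. Property (a) holds because further doubly stochastic factors do not increase the distance from $J$. ∎

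Fix a random $k_0=2^{j_0}$ such that $n_i(k)\ge\lambda k/2$ for all $i$ and all $k\ge k_0$. Under Rule 1,

$$\frac{\chi_i(k)}k\le\gamma_i(k)\le\frac{2}{\lambda k}\qquad(k\ge k_0).\tag{2}$$

After discarding finitely many cells, we may assume that $t_1\ge k_0$ and $\alpha_r\le1$ for all $r$. Define the disagreement $q(k)=\big(\sum_i|x_i(k)-y(k)|^2\big)^{1/2}$.

**Proposition 1 (Agreement).** *Under the hypotheses of Theorem 1, almost surely $q(k)\to0$ and $\sum_k q(k)/k<\infty$.*

*Proof.* The point $z_i(k)=\sum_ja_{ij}(k)x_j(k-1)$ lies in $\mathcal X$, so $|x_i(k)-z_i(k)|\le L\gamma_i(k)$. Averaging does not increase $q$. Lemma 1(a) and (2) therefore give

$$q(t_{r+1})\le\beta q(t_r)+C\alpha_r,\qquad q(k)\le q(t_r)+C\alpha_r\quad(t_r\le k\le t_{r+1}).$$

The first inequality and Lemma 1(c) show that $\sum_r q(t_r)^2<\infty$. Hence $q(k)\to0$, and

$$\sum_{k>t_1}\frac{q(k)}k\le\sum_r\alpha_r\big(q(t_r)+C\alpha_r\big)<\infty.\qquad∎$$

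## 5 Asynchronous Updates

### 5.1 Separating the descent from the imbalance

Translate the problem so that $0\in\mathcal X^*$ and $f_i(0)=0$ for all $i$. Then $f^*=0$. By optimality, there are $g_i\in\partial f_i(0)$ such that $\langle\sum_ig_i,x\rangle\ge0$ on $\mathcal X$. Define

$$h_i(x)=f_i(x)-\langle g_i,x\rangle,\qquad h_0(x)=\Big\langle\sum_i g_i,x\Big\rangle,\qquad H_k=\frac1M\Big(\frac{h_0}k+\sum_{i=1}^M\gamma_i(k)h_i\Big).$$

On $\mathcal X$, the functions $h_0,\dots,h_M$ are nonnegative and $C$-Lipschitz, and they sum to $f$. By (2),

$$0\le H_k\le\frac{2}{\lambda k}f\quad\text{on }\mathcal X\qquad(k\ge k_0).\tag{3}$$

Write $x_i(k)=z_i(k)-\gamma_i(k)d_i(k)-\nu_i(k)$. The vector $\nu_i(k)$ is an outer normal to $\mathcal X$ at $x_i(k)$, and $|\nu_i(k)|\le L\gamma_i(k)$. Averaging over $i$ gives

$$y(k)=y(k-1)+\Delta(k)-p(k),\tag{4}$$

where

$$\Delta(k)=-\frac1M\sum_i\Big(\gamma_i(k)-\frac1k\Big)g_i,\qquad p(k)=\frac1M\sum_i\Big[\gamma_i(k)(d_i(k)-g_i)+\frac{g_i}k+\nu_i(k)\Big].$$

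The imbalance $\Delta(k)$ does not depend on the estimates. Note that $|y(k)-y(k-1)|\le C/k$ for $k>k_0$.

**Lemma 2 (Basic relations).** *There is a summable sequence $\eta_k\ge0$ such that, with $e_k=\langle p(k),y(k-1)\rangle+\eta_k$, the following hold for $k>k_0$ and $x\in\mathcal X$:*

$$e_k\ge H_k(y(k-1))\ge0,\qquad\langle p(k),x\rangle\le H_k(x)+e_k,\tag{5}$$

$$|y(k)-x|^2-|y(k-1)-x|^2\le2\langle y(k-1)-x,\Delta(k)\rangle+2H_k(x)+3\eta_k,\tag{6}$$

$$|y(k)|^2-|y(k-1)|^2+2e_k\le2\langle y(k-1),\Delta(k)\rangle+3\eta_k.\tag{7}$$

*Proof.* Put $y=y(k-1)$. The sub-gradient inequality and the normality of $\nu_i(k)$ give

$$\langle d_i(k)-g_i,x-y\rangle\le h_i(x)-h_i(y)+4Lq(k-1),$$

$$\langle\nu_i(k),x-y\rangle\le\langle\nu_i(k),x_i(k)-y\rangle\le L\gamma_i(k)\big(q(k-1)+L\gamma_i(k)\big).$$

Take $\eta_k=C\big(q(k-1)/k+1/k^2\big)$, which is summable by Proposition 1. For $C$ large enough, $|y(k)-y|^2\le\eta_k$ and

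$$\langle p(k),x-y\rangle\le H_k(x)-H_k(y)+\eta_k .$$

Using this with $x=0$ and with general $x$ gives (5). Expanding the squares with (4) gives (6) and (7). ∎

### 5.2 The fluctuations of the counters

Let $w(k)=\sum_{s\le k}\Delta(s)$ and $F_i(k)=n_i(k)/k$. Under Rule 1 the step-sizes of node $i$ add up to a harmonic sum, so

$$w(k)=-\frac1M\sum_i\Big(\sum_{l=1}^{n_i(k)}\frac1l-\sum_{l=1}^k\frac1l\Big)g_i=-\frac1M\sum_ig_i\log F_i(k)+O(1/k).\tag{8}$$

In particular, $w(k)$ converges. To control the right-hand side of (7) we need finer information.

An *interval* $I=(a,b]$ consists of the steps $a+1,\dots,b$. Let $I_j=(2^j,2^{j+1}]$. For $m\ge0$, let $\mathcal I_m$ be the family obtained by cutting each $I_j$ with $j\ge\max(m,j_0)$ into $2^m$ equal intervals. Put

$$\omega(I)=\max_{a\le s,t\le b}|w(t)-w(s)|,\qquad B=\sum_{m\ge0}\Big(\sum_{I\in\mathcal I_m}\omega(I)^2\Big)^{1/2}.$$

**Lemma 3 (Counters).** *Almost surely $B<\infty$. Moreover, after adjoining independent random bits to the probability space, we can write*

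$$w(2^{j+1})-w(2^j)=D_j+b_j+\zeta_{j+1}-\zeta_j\qquad(j\ge0).\tag{9}$$

*Here $\sum_j|b_j|<\infty$ and $\sum_j|\zeta_j|^2<\infty$ almost surely, and $\sum_j\mathbb E|D_j|^2\le C$. Each $D_j$ takes finitely many values. For every $n$, the reversed sequence $D_{n-1},D_{n-2},\dots,D_0$ is a martingale difference sequence.*

The comparison of ergodic averages with a reversed dyadic martingale is due to Jones, Kaufman, Rosenblatt and Wierdl [14], following Bourgain [15]. Appendix A proves the version stated here.

### 5.3 An inequality for trajectories that anticipate the noise

Let $h$ be a finite nonnegative convex function on an $N$-dimensional Euclidean space, with $h(0)=0$. Its conjugate $h^*(p)=\sup_x(\langle p,x\rangle-h(x))$ is nonnegative and vanishes at $0$.

Given vectors $\Delta_1,\dots,\Delta_n$, a *trajectory* is any choice of $\sigma\in[0,1]$ and of vectors $u_k,p_k,b_k$ such that

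$$u_k-u_{k-1}=p_k-\sigma\Delta_k+b_k\qquad(1\le k\le n).$$

Put $\bar u_k=(u_{k-1}+u_k)/2$. The *action* and the *size* of the trajectory are

$$\mathcal A=\sum_{k=1}^n\Big[\frac{h(u_{k-1})+h(u_k)}2+h^*(p_k)\Big],\qquad W=\max_k|u_k|+\sum_k|b_k|.$$

**Proposition 2.** *For every such $h$ and every $\varepsilon\in(0,1]$ there is a function $S\ge0$ of finite sequences of vectors, which does not decrease when a sequence is extended, with the following properties.*

*(a) For every trajectory and all $0\le s\le t\le n$,*

$$\Big|\sum_{k=s+1}^t\langle\bar u_k,\Delta_k\rangle\Big|\le\varepsilon(\mathcal A+W^2)+S(\Delta_1,\dots,\Delta_n).$$

*(b) If $\Delta_1,\dots,\Delta_n$ are martingale differences taking finitely many values, then*

$$\mathbb E\,S(\Delta_1,\dots,\Delta_n)\le K(N,\varepsilon)\sum_k\mathbb E|\Delta_k|^2,$$

*where $K(N,\varepsilon)$ depends neither on $h$ nor on $n$.*

The trajectory in (a) may depend on the whole sequence $(\Delta_k)$. The proof, by induction on the dimension, is in Appendix B.

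### 5.4 Proof of Theorem 1

Fix $n>j_0$ and define

$$U_n=\max_{k_0\le k\le2^n}|y(k)|,\qquad E_n=U_n^2+\sum_{k_0<k\le2^n}e_k,\qquad\Psi(I)=\sum_{k\in I}\frac{f(y(k))}k .$$

Write $\Psi_n=\Psi((k_0,2^n])$. The main task is to show that $E_n$ stays bounded.

**Step 1: the optimality gaps.** In the $r$-th cell, $y$ moves by at most $C\alpha_r$. By (2) and Lemma 1(b), the step-sizes of each node add up to at least $\lambda\alpha_r/4$ there. The weights $1/k$ add up to a number between $\alpha_r/2$ and $\alpha_r$. Comparing each $h_i$ with its smallest value along the cell, and using (5), we get

$$\Psi((t_r,t_{r+1}])\le C\sum_{k\in(t_r,t_{r+1}]}e_k+C\alpha_r^2 .$$

The last, incomplete cell contributes at most $MLU_n$ to $\Psi_n$. Lemma 1(c) then gives

$$\Psi_n\le CE_n+Z.\tag{10}$$

**Step 2: short time scales.** In this step $\mathcal I_m$ is restricted to the intervals contained in $(k_0,2^n]$. For $I=(a,b]$ put

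$$o(I)=\max_{a\le s,t\le b}|y(t)-y(s)|,\qquad R(I)=\max_{a\le s\le t\le b}\Big|\sum_{k=s+1}^t\langle y(k-1)-y(s),\Delta(k)\rangle\Big|,$$

and let $\Omega^2=\max_m\sum_{I\in\mathcal I_m}o(I)^2$.

The quantity $R$ vanishes on single steps. If $I''$ immediately follows $I'$, then

$$R(I'\cup I'')\le R(I')+R(I'')+o(I')\,\omega(I'').\tag{11}$$

Repeated halving and the Cauchy–Schwarz inequality give, for every $m$,

$$\sum_{I\in\mathcal I_m}R(I)\le\Omega B.\tag{12}$$

Suppose that $I\in\mathcal I_m$ has a predecessor $I^-$ in $\mathcal I_m$. Then $I^-$ is at least half as long as $I$. Choose $s\in I^-$ minimizing $f(y(s))$. By (3), $\sum_{k\in I^-\cup I}H_k(y(s))\le C\Psi(I^-)$. Summing (6) from step $s+1$ onwards, with $x=y(s)$, we obtain

$$o(I)^2\le C\Big(R(I^-\cup I)+\Psi(I^-)+\sum_{k\in I^-\cup I}\eta_k\Big).$$

The first interval of $\mathcal I_m$ has $o(I)\le C$. Summing over $I$ and using (11) and (12) gives $\Omega^2\le C(\Omega B+\Psi_n)+Z$. Since $B<\infty$, (10) implies

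$$\Omega^2\le CE_n+Z.\tag{13}$$

**Step 3: long time scales.** Put $Y_j=y(2^j)$, $\hat Y_j=Y_j-\zeta_j$ and $P_j=\sum_{k\in I_j}p(k)$. By (4) and (9),

$$\hat Y_j-\hat Y_{j+1}=P_j-D_j-b_j .$$

Thus $\hat Y_n,\hat Y_{n-1},\dots,\hat Y_{j_0}$ is a trajectory, with $\sigma=1$, for the sequence $D_{n-1},\dots,D_{j_0}$. Its size is at most $U_n+Z$.

We measure its action with the deterministic function

$$h(u)=\min_{x\in\mathcal X}\Big(\frac2\lambda f(x)+\frac12|u-x|^2\Big),$$

whose conjugate is

$$h^*(p)=\sup_{x\in\mathcal X}\Big(\langle p,x\rangle-\frac2\lambda f(x)\Big)+\frac12|p|^2 .$$

Note that $\frac12\le\sum_{k\in I_j}1/k\le1$. By (3) and (5),

$$h^*(P_j)\le\sum_{k\in I_j}e_k+\frac12|P_j|^2,\qquad |P_j|\le o(I_j)+\omega(I_j).$$

In the definition of $h$, take for $x$ the point $y(k)$, $k\in I_j$, with the smallest value of $f$. This gives

$$h(\hat Y_l)\le C\Psi(I_j)+o(I_j)^2+|\zeta_l|^2\qquad(l=j,\,j+1).$$

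By (10) and (13), the action is at most $CE_n+Z$.

Let $S$ be given by Proposition 2 for this $h$ and for an $\varepsilon$ to be fixed below. Put $S_n=S(D_{n-1},\dots,D_0)$. For $j_0\le n'\le n$,

$$\Big|\sum_{j_0\le j<n'}\Big\langle\frac{\hat Y_j+\hat Y_{j+1}}2,D_j\Big\rangle\Big|\le C\varepsilon E_n+S_n+Z.\tag{14}$$

We compare this sum with $G_{n'}=\sum_{k_0<k\le2^{n'}}\langle y(k-1),\Delta(k)\rangle$. By (12) with $m=0$ and by (9), $G_{n'}$ differs by at most $\Omega B$ from

$$\sum_j\langle Y_j,D_j\rangle+\sum_j\langle Y_j,b_j\rangle+\sum_j\langle Y_j,\zeta_{j+1}-\zeta_j\rangle .$$

We treat the three sums in turn.

- The first differs from the sum in (14) by at most $Z(\Omega+1)$, by Cauchy–Schwarz.
- The second is at most $ZU_n$.
- The third is at most $Z(U_n+\Omega)$, by summation by parts and Cauchy–Schwarz.

With (13), we conclude that

$$G_{n'}\le C\varepsilon E_n+S_n+Z\big(\sqrt{E_n}+1\big).\tag{15}$$

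**Step 4: closing the estimate.** Summing (7) gives

$$|Y_{n'}|^2+2\sum_{k_0<k\le2^{n'}}e_k\le2G_{n'}+Z .$$

Also $U_n\le\max_{j_0\le n'\le n}|Y_{n'}|+C$. Hence, by (15),

$$E_n\le C_1\varepsilon E_n+CS_n+Z\big(\sqrt{E_n}+1\big),$$

where $C_1\ge1$ is deterministic and independent of $\varepsilon$. Choosing $\varepsilon=1/(2C_1)$ yields $E_n\le CS_n+Z$.

Lemma 3 and Proposition 2(b) give $\sup_n\mathbb E S_n<\infty$. By Fatou's lemma, $\liminf_n S_n<\infty$ almost surely. Since $E_n$ is nondecreasing, it is bounded. Together with (10), this shows that

$$\sup_k|y(k)|<\infty,\qquad\sum_ke_k<\infty,\qquad\sum_k\frac{f(y(k))}k<\infty .\tag{16}$$

The exceptional event does not depend on the initial estimates or on the choice of sub-gradients. Fubini's theorem removes the auxiliary bits.

**Step 5: a single limit.** The sequence $f(y(k))\ge0$ changes by at most $C/k$ per step, so the last series in (16) forces $f(y(k))\to0$. All cluster points of $y(k)$ therefore lie in $\mathcal X^*$.

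Let $x\in\mathcal X^*$. By (3) and (5), the numbers $e_k-\langle p(k),x\rangle$ are nonnegative. Their partial sums are bounded, by (4), (8) and (16). Hence $\sum_k\langle p(k),x\rangle$ converges, and so does $\langle y(k),x\rangle$.

If $y'$ and $y''$ are cluster points, taking $x=y'$ and $x=y''$ gives $\langle y'-y'',y'\rangle=\langle y'-y'',y''\rangle=0$. Thus $y'=y''$, and $y(k)$ converges to a point of $\mathcal X^*$. Proposition 1 transfers the convergence and the summability to every $x_i(k)$. ∎

## 6 A Case Study: Step-sizes Driven by a Common Clock

We now prove Theorem 2. Weighted ergodic series are known to diverge in general [18]. We produce such a divergence, in both directions, with a Markov chain whose rare long excursions are missing from the early observations.

**The chain.** The states are $0$ and the pairs $(j,l)$ with $j\ge1$ and $1\le l\le\ell_j$. The integers $6=\ell_1\le\ell_2\le\cdots$ are chosen below. From $0$ the chain moves to $(j,1)$ with probability $3\cdot2^{-j}/\ell_j$, and otherwise stays at $0$. It then runs through $(j,2),\dots,(j,\ell_j)$ and returns to $0$.

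This chain is irreducible, aperiodic and positive recurrent. In stationarity, state $0$ has mass $1/4$ and the $j$-th excursion has mass $\frac34 2^{-j}$.

Put $s(k)=1$ in state $0$ and $s(k)=(-1)^j$ during the $j$-th excursion. When $s(k)=1$, nodes 1 and 3 meet, average with weights $1/2$, and update. When $s(k)=-1$, nodes 2 and 3 do so. Since

$$1+3\sum_{j=1}^m(-1/2)^j=(-1/2)^m,\tag{17}$$

we have $\mathbb E\,s(k)=0$. Thus $\lambda_1=\lambda_2=1/2$, $\lambda_3=1$, and Assumption 2 holds.

**The lengths.** Put $\Gamma_K=\sum_{k\le K}\gamma(k)$ and $\Sigma_K=\sum_{k\le K}\gamma(k)s(k)$. Suppose that $\ell_1,\dots,\ell_m$ are fixed. Consider the truncated chain that stays at $0$ instead of starting an excursion of index greater than $m$.

It is finite, irreducible and aperiodic, so it mixes geometrically. From any starting state, the variance of $\Sigma_K$ is $O(\sum_{k\le K}\gamma(k)^2)=o(\Gamma_K^2)$. Hence $\Sigma_K/\Gamma_K$ tends in probability to the stationary mean of $s$, which has sign $(-1)^m$ by (17). Choose $K_m\ge m$ so that, from every starting state,

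$$(-1)^m\,\Sigma_{K_m}\ge m\big(1+\sqrt{\Gamma_{K_m}}\big)\tag{18}$$

with probability at least $1-2^{-m}$. Then set $\ell_{m+1}=\max(\ell_m,K_m)$.

The full stationary chain starts in an excursion of index greater than $m$ with probability at most $2^{-m}$. It enters one within $K_m$ steps with probability at most $3\cdot2^{-m}$. Otherwise it can be coupled with the truncated chain up to time $K_m$. By the Borel–Cantelli lemma, (18) holds almost surely for all large $m$.

**Proof of (i).** Here

$$y(k)=y(0)-\frac23\Sigma_k-\frac13\sum_{t\le k}\sum_i\nu_i(t).$$

Suppose that all estimates converge to a point $\bar x$. If $\bar x>-1$, then eventually $\nu_i(t)\ge0$, and (18) for even $m$ makes $y$ unbounded below. If $\bar x<1$, then eventually $\nu_i(t)\le0$, and (18) for odd $m$ makes $y$ unbounded above. Both contradict $y(k)\in[-1,1]$.

**Proof of (ii).** Suppose that all estimates tend to $0$. The projections are eventually inactive, so $\Sigma_K+\sum_{k\le K}\gamma(k)x_3(k-1)$ is bounded. If $\sum_k\gamma(k)x_3(k-1)^2$ were finite, Cauchy–Schwarz would give $|\Sigma_K|=O(1+\sqrt{\Gamma_K})$. This contradicts (18). ∎

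On the same mobility and the same two problems, Theorem 1 applies to Rule 1. The difference comes from (8): with local counters the accumulated imbalance depends only on the current counts, so earlier frequency errors cancel.

## 7 Conclusions

Under Assumptions 1 and 2, the asynchronous method with local counters keeps both guarantees of the synchronous method with step-size $1/k$. The estimates converge to a single minimizer, and the weighted optimality gaps are summable. Equality of the expected step-sizes is not enough for this.

The constant in Proposition 2 depends on the dimension, and we do not know whether it must. Our theorem also does not cover meeting sequences that have no stationary regime.

## Appendix A: Proof of Lemma 3

Extend the mobility to a two-sided stationary sequence, and write $F=(F_1,\dots,F_M)$. By Herglotz's theorem, each $\chi_i$ has a spectral measure $\rho_i$ on $[-\pi,\pi]$, of mass at most $1$, such that

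$$\mathbb E\Big|\sum_sc_s\chi_i(s)\Big|^2=\int\Big|\sum_sc_se^{\mathrm is\theta}\Big|^2d\rho_i(\theta)$$

for all finite sums. The multiplier of $F_i(k)$ is $\phi_k(\theta)=\frac1k\sum_{s=1}^ke^{\mathrm is\theta}$. It satisfies $|\phi_k(\theta)|\le\min(1,\pi/(k|\theta|))$. Put $x_j=2^j|\theta|$.

**The bound on $B$.** Let $(a,b]\subset I_j$ have length $\ell=2^{j-m}$. Then

$$\phi_b-\phi_a=\frac\ell b\big(e^{\mathrm ia\theta}\phi_\ell-\phi_a\big).$$

Both terms in the parentheses are averages of numbers $e^{\mathrm is\theta}$ with $1\le s\le b$, so they differ by at most $b|\theta|$. Since also $a\ge\ell$,

$$|\phi_b-\phi_a|\le C2^{-m}\min(1,\,x_j,\,2^m/x_j).$$

Sum the squares over the $2^m$ equal parts of $I_j$ and over all $j\ge m$. If $\beta_m^2$ is the corresponding sum of $|F(b)-F(a)|^2$, we get $\mathbb E\beta_m^2\le C(m+1)2^{-m}$. Hence $\sum_m(m+1)\beta_m<\infty$ almost surely.

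The increments of $\sum_{l\le n}1/l-\log n$ are $O(n^{-2})$. By (8), every $(a,b]\in\mathcal I_m$ inside $I_j$ therefore satisfies

$$|w(b)-w(a)|\le C|F(b)-F(a)|+C2^{-j-m}.$$

An initial segment of $I\in\mathcal I_m$ is a disjoint union of at most one interval from each $\mathcal I_{m'}$, $m'\ge m$. Minkowski's inequality gives

$$\Big(\sum_{I\in\mathcal I_m}\omega(I)^2\Big)^{1/2}\le C\sum_{m'\ge m}\big(\beta_{m'}+2^{-m'/2}\big).$$

Summing over $m$ shows that $B<\infty$.

**The martingale.** Let $\epsilon_0,\epsilon_1,\dots$ be independent fair bits, independent of the mobility. Define

$$V_j=\sum_{l<j}\epsilon_l2^l,\qquad\bar F_j=2^{-j}\sum_{s=1}^{2^j}\chi(s-V_j).$$

Fix $n$. By stationarity, the sequence $\chi'(s)=\chi(s-V_n)$, $1\le s\le2^n$, is independent of the bits. For $j\le n$, $\bar F_j$ is the average of $\chi'$ over a window of length $2^j$ determined by $\epsilon_j,\dots,\epsilon_{n-1}$. For $j<n$, this window is the left or the right half of the window of $\bar F_{j+1}$, according to $\epsilon_j$.

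So $\bar F_n,\bar F_{n-1},\dots,\bar F_0$ is a martingale with values in $[0,1]^M$. Consequently $\sum_j\mathbb E|\bar F_j-\bar F_{j+1}|^2\le M$.

Given the bits, $F(2^j)-\bar F_j$ has multiplier $(1-e^{-\mathrm iV_j\theta})\phi_{2^j}$. Its modulus is at most $C\min(x_j,1/x_j)$, so

$$\sum_j\mathbb E|F(2^j)-\bar F_j|^2\le C .$$

Let $\psi$ be a $C^2$ function on $[0,1]$ that equals $\log$ on $[\lambda/2,1]$. Define

$$\zeta_j=w(2^j)+\frac1M\sum_i\psi(\bar F_{j,i})\,g_i,\qquad D_j=\frac1M\sum_i\psi'(\bar F_{j+1,i})\,(\bar F_{j,i}-\bar F_{j+1,i})\,g_i,$$

and define $b_j$ by (9). For $j\ge j_0$, (8) gives $|\zeta_j|\le C|F(2^j)-\bar F_j|+C2^{-j}$. Taylor's formula gives $|b_j|\le C|\bar F_j-\bar F_{j+1}|^2$. Finally, the $D_j$ are the increments of a bounded martingale transform, and they take finitely many values. ∎

## Appendix B: Proof of Proposition 2

Measuring a trajectory by $h+h^*$ comes from the variational principle of Brezis and Ekeland [16]. Cutting a martingale at exit times comes from Lépingle [17]. We combine these ideas with a reduction of the dimension. While the noise stays small, its component along a direction where $h$ is smallest is handled by summation by parts. The other components form a problem of one dimension less.

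We use induction on $N$. For $N=0$, take $S=0$. Let $N\ge1$, $\delta=\varepsilon/160$ and $w_k=\Delta_1+\dots+\Delta_k$.

### B.1 Construction of $S$

For $r>0$, let $\mu(r)=\min_{|x|=r}h(x)$, and fix a minimizer $a_r=rv_r$ with $|v_r|=1$. By convexity and $h(0)=0$,

$$h\le\mu(r)\ \text{ on the segment }[0,a_r],\qquad h(x)\ge\frac{\mu(r)|x|}r\ \text{ for }|x|\ge r.\tag{19}$$

On the hyperplane $v_r^\perp$, define

$$g_r(z)=\max\{h(a_r/2+z)-\mu(r),\,0\}.$$

This function is finite, convex and nonnegative, and $g_r(0)=0$. Let $S_r$ be the function provided by the induction hypothesis for $g_r$ and $\delta$. When $r$ is understood, $x^\perp$ denotes the orthogonal projection of $x$ onto $v_r^\perp$.

We scan the steps $k=1,2,\dots$ and group them into consecutive *epochs*. We keep a *scale* $r$, which is $0$ at the start of each epoch, and an *origin* $\tau$.

- Step $k$ is *regular* if $r>0$, $|w_k-w_\tau|\le\delta r$ and $S_r(\Delta^\perp_{\tau+1},\dots,\Delta_k^\perp)\le\delta r^2$.
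- Otherwise it is *exceptional*. We then replace $r$ by $\max(2r,|\Delta_k|/\delta)$ and $\tau$ by $k$.
- After each step, let $\ell$ be the number of steps in the current epoch. If $r>0$ and $\ell\mu(r)\ge r^2$, the epoch is *complete* and a new one starts.

Define $S$ as the sum of the squares of the scales set at exceptional steps. It does not decrease when the sequence is extended.

### B.2 Proof of (b)

Consider an exceptional step $k$ that changes the scale from $r$ to $r'$. Then $r'^2\le4r^2+|\Delta_k|^2/\delta^2$. If $r>0$, one of the two tests has failed, so

$$r^2\le\delta^{-2}|w_k-w_\tau|^2+\delta^{-1}S_r(\Delta_{\tau+1}^\perp,\dots,\Delta_k^\perp).$$

For each origin $\tau$ that is followed by a step taken at a positive scale, let $\tau'$ be the earliest of the next exceptional step, the end of the epoch, and $n$. The successive $\tau$ and $\tau'$ are stopping times, and the intervals $(\tau,\tau']$ are disjoint.

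Condition on the past at time $\tau$. The scale $r$ is then fixed, and the vectors $\Delta_k\mathbf 1\{k\le\tau'\}$, $k>\tau$, are martingale differences. Apply orthogonality to the first term above. Apply the monotonicity of $S_r$ and the induction hypothesis to the second. Summing over the origins gives (b), with

$$K(N,\varepsilon)=5\delta^{-2}+4\delta^{-1}K(N-1,\delta).$$

### B.3 Proof of (a)

Fix a trajectory. We may assume that $\mathcal A<\infty$. We call $\sum\langle\bar u_k,\Delta_k\rangle$, taken over consecutive steps, the *gain* of those steps.

For an epoch $I$, we use the following notation.

- $\mathcal A_I$ is its action, and $R_I$ is its last scale.
- $U_I$ and $V_I$ are the maximum and the minimum of $|u_k|$ over the epoch, both endpoints included.
- $B_I=\sum_{k\in I}|b_k|$ and $W_I=U_I+B_I$.
- $G_I$ is the largest absolute gain of a subinterval of $I$.

It suffices to bound $G=\sum_IG_I$.

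**A run of regular steps.** Consider a maximal run $\tau+1,\dots,\tau+\ell$ of regular steps in $I$, at scale $r$. Write $a,v,\mu,g$ for $a_r,v_r,\mu(r),g_r$. The epoch contains step $\tau$ and was not complete after step $\tau+\ell-1$. Hence $\ell\mu<r^2$.

Put

$$\kappa_k=h^*(p_k)-\langle a/2,p_k\rangle+\mu .$$

Since $h^*(p_k)\ge0$ and $h^*(p_k)\ge\langle a,p_k\rangle-\mu$, we have $|\langle a/2,p_k\rangle|\le\kappa_k$. Since $g(z)\ge h(a/2+z)-\mu$, we also have $g^*(p_k^\perp)\le\kappa_k$.

Summing the trajectory equation over the run gives $|\sum p_k|\le2W_I+\delta r$. Therefore, with sums over the run,

$$\sum\kappa_k\le\sum h^*(p_k)+rW_I+2r^2.\tag{20}$$

*Component along $v$.* Let $\xi_k=\langle v,w_k-w_\tau\rangle$ and $\bar\xi_k=(\xi_{k-1}+\xi_k)/2$. Throughout the run, $|\xi_k|\le\delta r$. For a subinterval $(s,t]$ of the run, summation by parts gives

$$\sum_{k=s+1}^t\langle v,\bar u_k\rangle(\xi_k-\xi_{k-1})=\Big[\langle v,u_k\rangle\xi_k+\frac\sigma2\xi_k^2\Big]_{k=s}^{k=t}-\sum_{k=s+1}^t\bar\xi_k\langle v,p_k+b_k\rangle .$$

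The absolute value of this expression is at most

$$2\delta rW_I+\frac{\delta r^2}2+2\delta\sum\kappa_k.\tag{21}$$

*Component orthogonal to $v$.* Let $\theta=r/(2(W_I+r))$. For $|x|\le W_I$,

$$\frac a2+\theta x^\perp=\theta x+(1-\theta)\,c\,a,\qquad c=\frac{r/2-\theta\langle v,x\rangle}{(1-\theta)r}\in[0,1].$$

By convexity and (19), $g(\theta x^\perp)\le\theta h(x)$. Also $g^*(\theta p_k^\perp)\le\theta\kappa_k$, because $g^*$ is convex and vanishes at $0$.

The vectors $\theta u_k^\perp,\theta p_k^\perp,\theta b_k^\perp$, with coefficient $\theta\sigma$, form a trajectory for $(\Delta_k^\perp)$ on the run. Its size is at most $\theta W_I$. Its action for $g$ is at most $\theta\sum(\bar h_k+\kappa_k)$, where $\bar h_k=(h(u_{k-1})+h(u_k))/2$.

All steps of the run are regular, so $S_r\le\delta r^2$ on it. Apply the induction hypothesis and divide by $\theta$. On any subinterval of the run,

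$$\Big|\sum\langle\bar u_k^\perp,\Delta_k^\perp\rangle\Big|\le\delta\sum(\bar h_k+\kappa_k)+\frac{\delta rW_I}2+2\delta r(W_I+r).\tag{22}$$

**One epoch.** The exceptional step that sets the scale $r$ has absolute gain at most $\delta rW_I$. By (20), (21) and (22), this step and the run that follows it contribute at most $3\delta$ times the action of the run, plus $10\delta r(W_I+r)$.

Within an epoch, each positive scale is at least twice the previous one. So $\sum r\le2R_I$ and $\sum r^2\le2R_I^2$, and

$$G_I\le3\delta\mathcal A_I+20\delta R_I(W_I+R_I).\tag{23}$$

**Summing over the epochs.** Let $I$ be complete, with $\ell$ steps. If $V_I\ge R_I$, then (19) gives $\mathcal A_I\ge\ell\mu(R_I)V_I/R_I\ge R_IV_I$. In all cases,

$$R_IV_I\le R_I^2+\mathcal A_I.\tag{24}$$

Next put $\varphi_k=|u_k|^2/2$. Then

$$\varphi_k-\varphi_{k-1}=\langle\bar u_k,\,p_k-\sigma\Delta_k+b_k\rangle,\qquad\langle\bar u_k,p_k\rangle\le\bar h_k+h^*(p_k).$$

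So over any subinterval of $I$, $\varphi$ increases by at most $\mathcal A_I+G_I+WB_I$. Use this from the start of the epoch to a maximum of $\varphi$, and from a minimum of $\varphi$ to the end of the epoch. We get

$$\frac{U_I^2-V_I^2}2\le\varphi_{\rm start}-\varphi_{\rm end}+2(\mathcal A_I+G_I+WB_I).$$

The complete epochs are consecutive, so these inequalities telescope:

$$\sum_{I\text{ complete}}\frac{U_I^2-V_I^2}2\le\frac52W^2+2\mathcal A+2G.\tag{25}$$

Write $W_I=V_I+(U_I-V_I)+B_I$, and note that $(U_I-V_I)^2\le U_I^2-V_I^2$. By (24), every complete epoch satisfies

$$R_IW_I\le2R_I^2+\mathcal A_I+\frac{U_I^2-V_I^2}2+\frac{B_I^2}2 .$$

At most one epoch is incomplete, and for it $R_IW_I\le(R_I^2+W^2)/2$. Since $\sum_IR_I^2\le S$ and $\sum_IB_I^2\le W^2$, (25) gives

$$\sum_IR_IW_I\le2S+3\mathcal A+2G+4W^2 .$$

Inserting this in (23), we obtain

$$G\le63\delta\mathcal A+80\delta W^2+60\delta S+40\delta G .$$

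As $\delta=\varepsilon/160\le1/160$, it follows that $G\le\varepsilon(\mathcal A+W^2)+S$. ∎

## References

[1] R. Masiero and G. Neglia. Distributed sub-gradient method for delay tolerant networks. INRIA Research Report 7345, 2010.

[2] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control* 54, 2009.

[3] I. Lobel and A. Ozdaglar. Distributed subgradient methods for convex optimization over random networks. *IEEE Trans. Automat. Control* 56, 2011.

[4] S. S. Ram, A. Nedić and V. V. Veeravalli. Asynchronous gossip algorithms for stochastic optimization. *Proc. IEEE CDC*, 2009.

[5] S. Lee and A. Nedić. Asynchronous gossip-based random projection algorithms over networks. *IEEE Trans. Automat. Control* 61, 2016.

[6] A. Chaintreau, P. Hui, J. Crowcroft, C. Diot, R. Gass and J. Scott. Impact of human mobility on opportunistic forwarding algorithms. *IEEE Trans. Mobile Comput.* 6, 2007.

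[7] A. Aghajan and B. Touri. Distributed optimization over dependent random networks. *IEEE Trans. Automat. Control* 68, 2023.

[8] J. Zhang and K. You. AsySPA: An exact asynchronous algorithm for convex optimization over digraphs. arXiv:1808.04118.

[9] V. S. Borkar. Asynchronous stochastic approximations. *SIAM J. Control Optim.* 36, 1998.

[10] H. Yu, Y. Wan and R. S. Sutton. Asynchronous stochastic approximation and average-reward reinforcement learning. arXiv preprint, 2024.

[11] J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. *SIAM J. Optim.* 22, 2012.

[12] U. Krengel. On the speed of convergence in the ergodic theorem. *Monatsh. Math.* 86, 1978.

[13] M. Kac. On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.* 53, 1947.

[14] R. L. Jones, R. Kaufman, J. M. Rosenblatt and M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems* 18, 1998.

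[15] J. Bourgain. Pointwise ergodic theorems for arithmetic sets. *Publ. Math. IHÉS* 69, 1989.

[16] H. Brezis and I. Ekeland. Un principe variationnel associé à certaines équations paraboliques. *C. R. Acad. Sci. Paris* 282, 1976.

[17] D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* 36, 1976.

[18] S. Kakutani and K. Petersen. The speed of convergence in the ergodic theorem. *Monatsh. Math.* 91, 1981.

[19] A. Tahbaz-Salehi and A. Jadbabaie. Consensus over ergodic stationary graph processes. *IEEE Trans. Automat. Control* 55, 2010.
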